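\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\Dm}{D_{\min}}
\newcommand{\Dc}{D_{\mathrm{cap}}}
\newcommand{\uX}{\underline{X}}
\newcommand{\uY}{\underline{Y}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}

\begin{document}

\title{The Cost of an Estimation Deadline in Joint Communication and State Estimation over Positive Finite-Alphabet Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A receiver must decode a message and estimate the channel state, which neither terminal knows. Decoding may take arbitrarily long, but each state estimate is due within $\Delta$ channel uses. The resulting loss in the capacity-distortion function is studied for finite channels with positive transition probabilities. For both memoryless and Markov states, the loss is shown to be $(\sigma+o(1))\sqrt{\log\Delta/\Delta}$, with $\sigma^2>0$ a conditional information variance, provided that different inputs call for different estimators and that the distortion level is interior to the tradeoff range. For memoryless states, the order of the loss is found for every continuous distortion measure and every level: it is zero, constant, $\sqrt{\log\Delta/\Delta}$, or $1/\sqrt{\Delta}$. In the last two cases, output feedback makes the loss exponentially small or removes it, although feedback is useless at both $\Delta=0$ and $\Delta=\infty$.
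\end{abstract}

\section{Introduction}

We study joint communication and channel estimation when the estimates have a deadline. Zhang, Vedantam, and Mitra \cite{zvm08,zvm11} determined the best tradeoff between rate and distortion for a memoryless state that is unknown at both ends. Their receiver decodes the entire message and then uses the codeword as a training sequence. It therefore reports on the channel only after an unbounded wait. In the applications that motivate the problem, such as environment monitoring and spectrum sensing, an estimate has to be timely. We ask how much rate must be given up if the state at time $i$ is to be estimated by time $i+\Delta$. We also allow Markov states; correlated states are one of the directions left open in \cite{zvm08}.

In much of the later work the estimator knows the channel input \cite{kck,akwc}. With memoryless states a deadline is then harmless. Causal estimation of a Markov state with known input is treated in \cite{lb}. In \cite{ckm}, causality restricts the transmitter's knowledge of the state and not the estimator. The bistatic estimator of \cite{jiao} does not know the input, but it sees the whole output block. Limited lookahead was studied for source coding in \cite{we}.

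Closest in technique are the converses for fixed-delay transmission due to Pinsker \cite{pinsker}, Sahai \cite{sahai}, and Lee, Tan, and Khisti \cite{ltk}. The last of these gives the exact moderate deviations constant for output-symmetric memoryless channels. These arguments require the \emph{message} to be decoded on time, and they apply Fano's inequality under a worse channel. Our message has no deadline. Good state estimates imply at most that the \emph{channel inputs} can be guessed on time, with an error rate comparable to the gap to capacity. Fano's inequality loses the entire gap at that error rate.

Our converse instead slides a window of slightly worse channel along the codeword. Each step appends a worse output at the front and restores a true output at the back. If the input at the back is already known, restoring its output adds almost no information. The rate of the code is then limited by the worse channel. The argument draws on the telescoping behind Csisz\'ar's sum identity \cite{egk} and on the area theorem for extrinsic information \cite{akt}. It yields a sharp constant, without symmetry and in the presence of state memory.

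Section II sets up the model. Section III proves the sharp law, and Section IV classifies positive memoryless channels. Section V contains examples. Section VI treats feedback and lists what remains open, and Section VII concludes.

\section{Channel Model}

The alphabets $\mathcal X,\mathcal Y,\mathcal S$ are finite. The state process is stationary and independent of the message, and $Y_i$ is drawn from $P(\cdot|X_i,S_i)$ with fresh randomness. Throughout, one of the following holds.
\begin{itemize}
\item[(A)] \emph{Memoryless states.} The states are i.i.d., and $W(y|x)=\sum_sP_S(s)P(y|x,s)\ge w>0$ for all $x,y$.
\item[(B)] \emph{Markov states.} The states form a Markov chain with transitions $\Phi(s'|s)\ge\kappa>0$, and $P(y|x,s)\ge w>0$.
\end{itemize}
The distortion measure $d:\mathcal S\times\hat{\mathcal S}\to[0,T]$ is continuous, and $\hat{\mathcal S}$ is a compact metric space, for example a finite set.

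\begin{defn}(Code with estimation delay $\Delta$)
An encoder maps a uniform message $M\in\{1,\ldots,\lceil e^{nR}\rceil\}$ to $X^n$. A decoder maps $Y^n$ to $\hat M$. The estimates have the form $\hat S_i=h_i(Y^{i+\Delta})$, where outputs after time $n$ are omitted.
\end{defn}

\begin{defn}(Capacity-distortion function with delay $\Delta$)
A rate $R$ is achievable if some sequence of such codes has $\Pr[\hat M\ne M]\to0$ and $\limsup_n\frac1n\sum_i\E d(S_i,\hat S_i)\le D$, with $\Delta$ fixed as $n\to\infty$. The supremum of these rates is $C_\Delta(D)$. We write $C(D)=C_\infty(D)$.
\end{defn}

The input matters to the estimator only when it changes the best estimation rule. For a rule $a:\mathcal Y\to\hat{\mathcal S}$ and a distribution $b$ on $\mathcal S$, put
\[
\ell(b,x,a)=\sum_{s,y}b(s)P(y|x,s)d(s,a(y)),\qquad
\chi(x,a)=\min_{b\in\mathcal B}\Big[\ell(b,x,a)-\min_{a'}\ell(b,x,a')\Big].
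\]
Here $\mathcal B=\{P_S\}$ under (A), and $\mathcal B=\{b:\min_sb(s)\ge\kappa^2\}$ under (B).

\begin{defn}(Separating model)
The model is separating if no rule $a$ has $\chi(x,a)=0$ for two different inputs $x$.
\end{defn}

{\it Remark}: Under (A) with squared error and $\hat{\mathcal S}$ an interval containing $\mathcal S$, this says that the functions $y\mapsto\E[S|x,y]$ are distinct.

Logarithms are natural, $\sd$ denotes standard deviation, and $Y_{\sim A}$ denotes the outputs outside an index set $A$. Positive constants $c$ may change from line to line. They may depend on the model, on $D$, and on a fixed parameter $\delta$, but never on $\Delta$ or the code.

\section{The Cost of a Deadline}

For a two-sided input sequence $x$, let $d_r^*(x)$ be the least expected distortion in estimating $S_0$ from $Y_{-r}^{r}$ when $x$ is known. The estimation cost is the decreasing limit $d^*(x)=\lim_rd_r^*(x)$. Under (A) it depends only on $x_0$ and is the cost introduced in \cite{zvm08}.

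Let $W_k(y^k|x^k)$ be the $k$-letter channel. For a stationary input law $\mu$ with output marginals $Q_k$, define
\[
\imath_k=\log\frac{W_k(Y^k|X^k)}{Q_k(Y^k)},\qquad
I_k(\mu)=\E\,\imath_k,\qquad
\sigma_k(\mu)=\frac{\E\,\sd(\imath_k|X^k)}{\sqrt k},
\]
and $I(\mu)=\lim_kI_k(\mu)/k$. Put
\[
\Gamma(D)=\max\{I(\mu):\E_\mu d^*\le D\},\qquad D\ge\Dm:=\min_\mu\E_\mu d^*.
\]
Let $\Pi(D)$ be the set of maximizers, and let $\Dc$ be the least $D$ at which $\Gamma$ is maximal. Finally, set
\begin{equation}\label{eq:sigma}
\sigma(D)=\lim_{k=2^m\to\infty}\ \min_{\mu\in\Pi(D)}\sigma_k(\mu),\qquad
\epsilon_\Delta=\sqrt{\frac{\log\Delta}{\Delta}}.
\end{equation}

\begin{thm}\label{thm:main}
Let the model satisfy (A) or (B) and be separating, and let $\Dm<D<\Dc$. Then $C(D)=\Gamma(D)$, the limit $\sigma(D)$ exists and is positive, and
\[
C_\Delta(D)=C(D)-\big(\sigma(D)+o(1)\big)\sqrt{\frac{\log\Delta}{\Delta}}\qquad(\Delta\to\infty).
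\]
Under (A), if the rows of $W$ are linearly independent, then
\begin{equation}\label{eq:single}
\sigma(D)^2=\sum_xP^*(x)\Var\Big(\log\frac{W(Y|x)}{(P^*W)(Y)}\,\Big|\,X=x\Big),
\end{equation}
where $P^*$ is the unique maximizer of $I(X;Y)$ subject to $\E d^*(X)\le D$.
\end{thm}

The proof rests on five lemmas, the last of which is the main step. In statements about inputs and outputs alone, we regard (A) as (B) with a single state and transition law $W$. We take $\kappa<1$ and write $\theta=1-\kappa$. The first lemma collects standard mixing facts.

\begin{lem}\label{lem:mix}
(a) Weight the law of the states on an interval by nonnegative factors, each depending on one state, and renormalize. Changing the factors at distance more than $r$ from a subinterval $A$ changes the law of $S_A$ by at most $2\theta^r$ in total variation.

(b) Fix $x^k$, and let each of the end states $S_0,S_k$ be fixed or free. Let $f(y^k)$ change by at most $c$ when one coordinate changes. There are copies $Y^{(i)}$ of $Y=Y^k$ that agree with $Y$ outside $[i,i+\tau_i)$, where $\Pr[\tau_i>r]\le\theta^r$, such that
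\begin{equation}\label{eq:poinc}
\Var f(Y)\le\sum_{i=1}^k\E\big(f(Y)-f(Y^{(i)})\big)^2.
\end{equation}
The variables $(f-\E f)/\sqrt k$ are uniformly sub-Gaussian. Changing the end conditions changes $\E f$ and $\sd f$ by $O(1)$.

(c) For adjacent blocks, $\kappa\le W_{k+l}/(W_kW_l)\le1/\kappa$.
\end{lem}

{\it Proof}: The weighted states form a Markov chain. Its transitions have the form
\[
\frac{\Phi(s'|s)\beta(s')}{\sum_{s''}\Phi(s''|s)\beta(s'')}\ge\kappa\frac{\beta(s')}{\sum_{s''}\beta(s'')},
\]
where $\beta$ depends only on the later factors. Two copies can thus be coupled to merge with probability at least $\kappa$ at each step. The same holds backward in time, which proves (a).

For (b), let $Z_i=(S_i,Y_i)$. Keep $Z^{i-1}$, redraw $Z_i$ independently given $Z^{i-1}$, and use the coupling from then on. This defines $Y^{(i)}$, and
\[
\E[f|Z^i]-\E[f|Z^{i-1}]=\E[f(Y)-f(Y^{(i)})|Z^i].
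\]
These martingale differences are orthogonal, giving (\ref{eq:poinc}), and bounded, giving the sub-Gaussian property. Changing $S_0$ or $S_k$ and coupling forward or backward changes $f$ by $O(1)$ in mean square.

For (c), the probabilities of $S_{k+1}$ lie in $[\kappa,1]$ with or without conditioning on the past. {\bf Q.E.D.}

We record some consequences. By (a), $d_r^*-d^*=O(\theta^r)$, so $d^*$ is continuous. Changing one output changes $\imath_k$ by at most $2\log(1/w)$. Hence (b) applies to $\imath_k$, and $\sigma_k$ is bounded uniformly in $k$ and continuous in $\mu$. By (c),
\begin{equation}\label{eq:add}
I_{k+l}=I_k+I_l-I(Y^k;Y_{k+1}^{k+l})+O(1),
\end{equation}
and the same identity holds for adjacent blocks of a nonstationary input. Thus $I(\mu)=\inf_k(I_k(\mu)+c)/k$ is concave and upper semicontinuous. It follows that $\Gamma$ is concave and continuous, and that $\Pi(D)$ is nonempty and compact. Finally, for centered, uniformly sub-Gaussian $\xi$,
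\begin{equation}\label{eq:taylor}
\log\E e^{u\xi}=\tfrac12u^2\Var\xi+O(|u|^3)\qquad(u\to0).
\end{equation}

\begin{lem}\label{lem:code}
Let $R$ be achievable at level $D$ with delay $\Delta\le\infty$. Along a subsequence of the codes, the codeword seen from a uniformly random position converges in law to a stationary $\mu$ with $I(\mu)\ge R$ and $\E_\mu d^*\le D$. If the model is separating, there are guesses $\hat X_i(Y^{i+\Delta})$ such that, along this subsequence,
\[
\limsup_n\frac1n\sum_i\Pr[\hat X_i\ne X_i]\le c\,(D-\E_\mu d^*).
\]
\end{lem}

{\it Proof}: The limit exists by compactness. Cut the codeword into blocks of length $k$ and average over the $k$ offsets. Fano's inequality, (\ref{eq:add}), and concavity give $R\le(I_k(\mu)+c)/k$ for all $k$, so $R\le I(\mu)$.

Let $a_i$ be the rule $y\mapsto h_i(Y^{i-1},y,Y_{i+1}^{i+\Delta})$, and let $b_i$ be the law of $S_i$ given $(M,Y_{\sim i})$. Then $b_i\in\mathcal B$. Indeed, under (B), $b_i$ is proportional to a distribution with entries at least $\kappa$, times a likelihood whose entries are within a factor $\kappa$ of one another. Therefore
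\[
\E d(S_i,\hat S_i)=\E\ell(b_i,X_i,a_i)\ge\E\min_a\ell(b_i,X_i,a)+\E\chi(X_i,a_i).
\]
The first term is the least distortion given $(M,Y^n)$, and its limiting average is at least $\E_\mu d^*$. In a separating model, compactness bounds the second smallest of the numbers $\chi(x,a)$, $x\in\mathcal X$, away from zero. Take $\hat X_i\in\arg\min_x\chi(x,a_i)$. {\bf Q.E.D.}

We have no explicit description of the optimal inputs under (B). The next lemma controls the information variance by near-optimality alone.

\begin{lem}\label{lem:scale}
Let $D>\Dm$, $\E_\mu d^*\le D$, and $I(\mu)\ge\Gamma(D)-\eta$. For every $k$,
\begin{gather}
k(\Gamma(D)-\eta)-c\le I_k(\mu)\le k\Gamma(D)+c,\label{eq:block}\\
\sigma_{2k}(\mu)\ge\sigma_k(\mu)-c\big(k^{-1/2}+\eta k^{1/2}\big)^{1/3}.\label{eq:double}
\end{gather}
The limit $\sigma(D)$ exists, and it is positive if $\Gamma(D)>0$.
\end{lem}

{\it Proof}: The lower bound in (\ref{eq:block}) follows from (\ref{eq:add}). For the upper bound, concatenate independent $k$-blocks of $\mu$ with a uniform phase. This stationary input has cost at most $D+c/k$ and information rate at least $I_k(\mu)/k$. Concavity gives $\Gamma(D+c/k)\le\Gamma(D)+O(1/k)$.

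Let $\imath',\imath''$ be the values of $\imath_k$ on the two halves of a $2k$-block. Then
\[
\imath_{2k}=\imath'+\imath''-B+O(1),\qquad B=\log\frac{Q_{2k}}{Q_kQ_k}.
\]
By (\ref{eq:add}) and (\ref{eq:block}),
\begin{equation}\label{eq:excess}
\E B=I(Y^k;Y_{k+1}^{2k})\le c+2k\eta.
\end{equation}
Since $\E e^{-B}=1$, we have $\E|B|\le\E B+2$. Put $\tilde B=B-\E[B|X^{2k}]$. Lemma \ref{lem:mix}(b) gives $\E\tilde B^4\le ck^2$, so H\"older's inequality yields
\[
\E\tilde B^2\le(\E|\tilde B|)^{2/3}(\E\tilde B^4)^{1/3}\le c(1+k\eta)^{2/3}k^{2/3}.
\]
Now condition on $X^{2k}$. The variables $\imath',\imath''$ are independent given $S_k$, and fixing $S_k$ moves their means by $O(1)$. Their covariance is thus $O(1)$, and
$\sd(\imath'+\imath'')\ge(\sd\imath'+\sd\imath'')/\sqrt2-c$.
Subtracting $\sd B$ and averaging proves (\ref{eq:double}).

For a suitable $c$, the continuous functions $\sigma_k-ck^{-1/6}$ on $\Pi(D)$ are therefore nondecreasing along powers of two. So $\sigma(D)$ exists. By compactness, it equals $\lim_{k=2^m}\sigma_k(\mu)$ for some $\mu\in\Pi(D)$.

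Fix this $\mu$ and suppose $\Gamma(D)>0$. By (\ref{eq:excess}) with $\eta=0$, the information $I(Y_A;Y_{\sim A})$ is bounded over all intervals $A\subset[1,n]$ and all $n$. We can thus fix a length $k=|A|$ for which
\[
I(X^n;Y_A|Y_{\sim A})\ge I_k(\mu)-I(Y_A;Y_{\sim A})\ge2.
\]
Let $A^+\subset[1,n]$ be the $r$-neighborhood of $A$, and let $q_A$ be the law of $Y_A$ given $Y_{A^+\setminus A}$. All these conditional probabilities are at least $w^k$. By martingale convergence, we can fix $r$ so that $\E\KL(q_A\|P_{Y_A|Y_{\sim A}})\le1$ for all $n$. The variable
\[
\zeta_A=1-\frac{q_A(Y_A)}{\Pr[Y_A|X^n,S^n]}
\]
has mean zero given $(X^n,S^n,Y_{\sim A})$, and $|\zeta_A|\le w^{-k}$. Moreover,
\[
\E\zeta_A\imath_n=\E\Big[\zeta_A\log\frac{\Pr[Y_A|X^n,Y_{\sim A}]}{\Pr[Y_A|Y_{\sim A}]}\Big]
\ge2-\E\KL(q_A\|P_{Y_A|Y_{\sim A}})\ge1.
\]
Choose $m=\lfloor n/(k+2r)\rfloor$ intervals with disjoint neighborhoods. Their $\zeta_A$ are centered and orthogonal given $X^n$. The Cauchy--Schwarz inequality gives $m\le w^{-k}\sqrt m\,\E\sd(\imath_n|X^n)$, so $\sigma(D)>0$. {\bf Q.E.D.}

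From now on, $L$ is the power of two with $\Delta^{3/4}\le L<2\Delta^{3/4}$. Note that $(\log\Delta)/L=o(\epsilon_\Delta)$ and $\epsilon_\Delta\sqrt L\to0$.

\begin{lem}\label{lem:ach}
For every $D>\Dm$, whether or not the model is separating,
$C_\Delta(D)\ge\Gamma(D)-(\sigma(D)+o(1))\epsilon_\Delta$.
\end{lem}

{\it Proof}: Fix $\delta>0$, and choose $\mu\in\Pi(D)$ minimizing $\sigma_L$. Let $r=\lceil\log^2\Delta\rceil$ and $N=\lfloor(\Delta-r)/L\rfloor$. Attach three numbers to each $x\in\mathcal X^L$: the mean and standard deviation of $\imath_L$ given $x$, and the total estimation cost of its $L$ positions. The cost depends on the surrounding inputs only by $O(1)$, so we fix those arbitrarily. Group the words by the integer parts of these numbers. There are $O(L^3)$ groups, so discarding those of probability below $L^{-5}$ removes mass $O(L^{-2})$.

\emph{Inner codes.} For a remaining group $G$, let $m_G$ and $s_G$ be its rounded mean and standard deviation. Put
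\[
b=s_G+\delta\sqrt L,\qquad \gamma=N(m_G-c)-b\sqrt{N\log\Delta}.
\]
Draw $\lceil e^\gamma L^{-5N}/\Delta\rceil$ codewords, each made of $N$ independent blocks from $\mu(\cdot|G)$. Decode to the unique codeword whose sum $\Lambda$ of the $N$ values of $\imath_L$ exceeds $\gamma$.

A wrong codeword has $\E e^\Lambda\le\mu(G)^{-N}\le L^{5N}$. So some wrong codeword passes with probability at most $1/\Delta$. For the transmitted codeword, condition on the input and on the states at the block ends. The $N$ terms are then independent. By Lemma \ref{lem:mix}(b), for large $\Delta$ they have means at least $m_G-c$ and standard deviations at most $b$. Apply Chernoff's bound and (\ref{eq:taylor}) to the centered terms divided by $b$, with $u=\sqrt{\log\Delta/N}$. Since $Nu^3\to0$, we get $\Pr[\Lambda\le\gamma]\le(1+o(1))\Delta^{-1/2}$.

Select a good codebook and remove its worse half. By Lemma \ref{lem:mix}(c), each remaining word has error probability at most $p=c\Delta^{-1/2}$, even given all earlier outputs.

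\emph{Outer code.} Send $K\to\infty$ frames of length $NL$. Use the code of $G$ in a fixed set of frames, with frequency proportional to $\mu(G)$. Greedily choose sequences of inner words that pairwise differ in more than $4pK$ frames. This reduces their number by a factor of at most $2^K|\mathcal X|^{4pKNL}$. With probability tending to one, at most $2pK$ frames are in error, and the message is recovered. The rate is at least
\[
\frac{I_L(\mu)}{L}-(\sigma_L(\mu)+\delta)\sqrt{\frac{\log\Delta}{NL}}-O\Big(\frac{\log\Delta}{L}+p\Big)
\ge\Gamma(D)-(\sigma(D)+\delta+o(1))\epsilon_\Delta.
\]

\emph{Estimation.} At most two frames meet $[i-r,i+r]$, and they are complete by time $i+\Delta$. Treat their inner decisions as correct and use the estimator that attains $d_r^*$. The distortion is at most $D+O(1/L+\theta^r+p)$. To bring it down to $D$, append a known input sequence of average cost $\Dm+o(1)$ and relative length $O(\Delta^{-1/2})$. This costs $o(\epsilon_\Delta)$ in rate. Let $\delta\to0$. {\bf Q.E.D.}

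The last lemma makes no reference to distortion. It bounds the rate of any code whose symbols can be guessed on time.

\begin{lem}\label{lem:conv}
For each $\Delta$, consider reliable codes of rate $R_\Delta$ with limit law $\mu=\mu_\Delta$ as in Lemma \ref{lem:code}. Suppose some guesses $\hat X_i(Y^{i+\Delta})$ have limiting average error probability at most $\Delta^{-1/2+o(1)}$. Then
\[
R_\Delta\le I_L(\mu)/L-(\sigma_L(\mu)-o(1))\epsilon_\Delta.
\]
\end{lem}

{\it Proof}: Fix $0<\delta<1$. Put $N=\lceil\Delta/L\rceil$ and $u=\sqrt{(1-\delta)\log\Delta/N}$, so that $Nu^3\to0$ and $u\sqrt L\to\infty$. Cut time into blocks $(\uX_j,\uY_j)$ of length $L$. We write $\avg$ for the average over $j$ and over the $L$ offsets, followed by the upper limit as $n\to\infty$. The $O(\Delta)$ positions at either end do not affect it.

\emph{Step 1: a worse channel.} Let $V$ consist of $M$ and the states at all block ends. Given $V$, the output blocks are independent. Let $\imath^{(j)}$ be the function $\imath_L$ of $\mu$, evaluated on block $j$, and define
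\[
s_j=\sd(\imath^{(j)}|V),\qquad
\xi_j=\frac{\imath^{(j)}-\E[\imath^{(j)}|V]}{s_j+\delta\sqrt L},\qquad
g_j=\frac{e^{-u\xi_j}}{\E[e^{-u\xi_j}|V]}.
\]
The factor $g_j$ depends only on $\uX_j$, $\uY_j$, and the last states of blocks $j-1$ and $j$. Given $V$, the $\xi_j$ are uniformly sub-Gaussian with variance at most one. Taylor expansion gives
\begin{align}
\E[(g_j-1)^2|V]&=O(u^2),\label{eq:g1}\\
\log\E[g_j^{1+\delta}|V]&\le\tfrac12\delta(1+\delta)u^2+O(u^3),\label{eq:g2}\\
\E[g_j\imath^{(j)}|V]&\le\E[\imath^{(j)}|V]-u(s_j-\delta\sqrt L)+O(u^2\sqrt L).\label{eq:g3}
\end{align}
The last line uses $s^2/(s+t)\ge s-t$.

Let $\PP$ be the true law, and let $\PP_{j,l}$ have density $g_j\cdots g_l$ with respect to it. Under $\PP_{j,l}$ the law of $V$ is unchanged, and the output blocks remain independent given $V$. By H\"older's inequality and (\ref{eq:g2}), every event $\mathcal E$ satisfies
\[
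\PP_{j+1,j+N}(\mathcal E)\le(1+o(1))\,\PP(\mathcal E)^{\delta/(1+\delta)}\Delta^{\delta(1-\delta)/2}.
\]
Since $1/(1+\delta)>1-\delta$, the hypothesis and Jensen's inequality give
\begin{equation}\label{eq:survive}
\avg\frac1L\sum_{i\in\text{block }j}\PP_{j+1,j+N}[\hat X_i\ne X_i]\to0\qquad(\Delta\to\infty).
\end{equation}

\emph{Step 2: sliding the window.} Write $l=j+N$, and let $Y$ denote all outputs through block $l$. Let $J_j$ and $J_j'$ be $I(M;Y)$ under $\PP_{j+1,l}$ and $\PP_{j,l}$, respectively. The first $J_j$ is $O(\Delta)$. The last is at least $I_\PP(M;Y^n)-O(\Delta)=nR_\Delta-o(n)$. Telescoping gives
\begin{equation}\label{eq:tele}
LR_\Delta\le\avg(J_j'-J_{j-1})+\avg(J_j-J_j').
\end{equation}

\emph{Step 3: the front of the window.} The laws $\PP_{j,l}$ and $\PP_{j,l-1}$ agree on $M$ and the outputs before block $l$. Hence, under $\PP_{j,l}$,
\[
J_j'-J_{j-1}=I(M;\uY_l|\uY_{<l})\le I(V;\uY_l)
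\le\E_\PP\Big[g_l\log\frac{g_l\,\PP(\uY_l|V)}{Q_L(\uY_l)}\Big].
\]
Each pair of end states has probability at least $\kappa^2$, so $\PP(\uY_l|V)\le\kappa^{-2}W_L(\uY_l|\uX_l)$. Also, $s_l=\sd(\imath^{(l)}|\uX_l)+O(1)$. With (\ref{eq:g1}) and (\ref{eq:g3}), this yields
\begin{equation}\label{eq:front}
\avg(J_j'-J_{j-1})\le I_L(\mu)-u\sqrt L\,\big(\sigma_L(\mu)-\delta-o(1)\big).
\end{equation}

\emph{Step 4: the back of the window.} Put $\QQ=\PP_{j+1,l}$ and $F=-\log\QQ(M|Y)$. Conditional entropy is at most cross entropy, so
\[
J_j-J_j'=H_{\PP_{j,l}}(M|Y)-H_\QQ(M|Y)\le\E_\QQ[(g_j-1)F].
\]
Let $\mathcal G$ consist of $V$ and the outputs outside block $j$. Under $\QQ$ and given $\mathcal G$, block $j$ has its true law with fixed end states, and $g_j-1$ has mean zero. By (\ref{eq:g1}),
\begin{equation}\label{eq:back}
J_j-J_j'\le cu\sqrt{\E_\QQ\Var_\QQ(F|\mathcal G)}.
\end{equation}
We claim that
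\begin{equation}\label{eq:claim}
\avg\E_\QQ\Var_\QQ(F|\mathcal G)=o(L).
\end{equation}
Changing one output in block $j$ changes $F$ by at most $2\log(1/w)$. So (\ref{eq:poinc}) applies given $\mathcal G$, and each of its terms is $O(1)$.

Fix integers $r,r'$. For a position $i$, let $A=[i,i+r)$ and let $A^+$ be its $r'$-neighborhood. For all but $O(r+r')$ positions of block $j$, the set $A^+$ lies in the block and omits its last position. For such $i$, define
\[
\psi=\log\frac{\QQ(Y_A|M,Y_{\sim A})}{\QQ(Y_A|Y_{\sim A})}.
\]
Then $F+\psi$ does not depend on $Y_A$. Splitting according to whether $\tau_i\le r$, we bound the expected $i$th term of (\ref{eq:poinc}) by $4\E_\QQ\psi^2+cr^2\theta^r$.

Both probabilities in $\psi$ are at least $w^r$, and $\E_\QQ e^{-\psi}=1$. With $c_r$ depending also on $r$, we obtain
\begin{align*}
\E_\QQ\psi^2&\le c_r\E_\QQ[\psi+e^{-\psi}-1]=c_rI_\QQ(M;Y_A|Y_{\sim A})\\
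&\le c_r\big[H_\QQ(X_{A^+}|Y_{\sim A})+I_\QQ(M;Y_A|Y_{\sim A},X_{A^+})\big].
\end{align*}

Consider the entropy. For $a\in A^+$, the guess $\hat X_a$ is a function of $Y$, because $NL\ge\Delta$. Replace $Y_A$ in this guess by a fixed word. That word has probability at least $w^r$ given $(M,Y_{\sim A})$, so the error probability grows by a factor of at most $w^{-r}$. By Fano's inequality and (\ref{eq:survive}), the entropy tends to zero on average over $i$ and $j$.

Consider the mutual information. Given $(M,Y_{\sim A})$, summing out the states after block $j$ turns the later outputs and the factors $g_{j+1},\ldots,g_l$ into a single factor on the last state of block $j$. By Lemma \ref{lem:mix}(a), two messages whose codewords agree on $A^+$ give laws of $Y_A$ within $2\theta^{r'}$ in total variation. The mutual information is therefore at most $c_r\theta^{r'}$.

Thus the left side of (\ref{eq:claim}), divided by $L$, has upper limit at most $c_r\theta^{r'}+cr^2\theta^r$ as $\Delta\to\infty$. Letting $r'\to\infty$ and then $r\to\infty$ proves the claim.

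Combining (\ref{eq:tele})--(\ref{eq:claim}) gives
\[
R_\Delta\le I_L(\mu)/L-\big(\sqrt{1-\delta}+o(1)\big)\big(\sigma_L(\mu)-\delta-o(1)\big)\epsilon_\Delta.
\]
Since $\sigma_L$ is bounded, we may let $\delta\to0$. {\bf Q.E.D.}

{\it Proof of Theorem \ref{thm:main}}: Lemmas \ref{lem:code} and \ref{lem:ach} give $C(D)=\Gamma(D)$ and the required lower bound on $C_\Delta(D)$. The function $\Gamma$ is strictly increasing on $[\Dm,\Dc]$. Hence $\Gamma(D)>0$, and $\sigma(D)>0$ by Lemma \ref{lem:scale}.

Take achievable rates $R_\Delta\ge C_\Delta(D)-1/\Delta$ with limit laws $\mu_\Delta$. Then $\eta=\Gamma(D)-R_\Delta=O(\epsilon_\Delta)$. Since $D<\Dc$, concavity gives $\lambda>0$ with
\[
R_\Delta\le\Gamma(\E_{\mu_\Delta}d^*)\le\Gamma(D)-\lambda(D-\E_{\mu_\Delta}d^*).
\]
The guesses of Lemma \ref{lem:code} therefore have error probability $O(\epsilon_\Delta)$. Lemma \ref{lem:conv} and (\ref{eq:block}) now give $\eta\ge(\sigma_L(\mu_\Delta)-o(1))\epsilon_\Delta$.

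Summing (\ref{eq:double}) from a fixed power of two $k$ up to $L$ gives
\[
\sigma_L(\mu_\Delta)\ge\sigma_k(\mu_\Delta)-ck^{-1/6}-c(\eta\sqrt L)^{1/3}.
\]
The last term tends to zero. By upper semicontinuity, every limit point of $\mu_\Delta$ lies in $\Pi(D)$. Letting $\Delta\to\infty$ and then $k\to\infty$ shows that $\liminf\sigma_L(\mu_\Delta)\ge\sigma(D)$, which proves the expansion.

Under (A), $I(\mu)\le I(X_0;Y_0)$, with equality only for i.i.d.\ outputs. If $W$ has independent rows, then $P^*$ is unique by strict concavity, and the output law determines the input law. So $\Pi(D)$ contains only the i.i.d.\ law $P^*$, and (\ref{eq:single}) follows from the law of large numbers. {\bf Q.E.D.}

{\it Discussion}:

(1) Under the hypotheses of Theorem \ref{thm:main}, the least delay that brings the rate within $\varepsilon$ of $C(D)$ is $(2+o(1))\sigma(D)^2\varepsilon^{-2}\log(1/\varepsilon)$.

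(2) The scheme of Lemma \ref{lem:ach} estimates from tentative decisions on frames of length about $\Delta$. Overlapping codes, soft decisions, and use of the entire past cannot improve the leading term of the loss.

(3) The logarithm comes from balancing the rate backoff against the distortion caused by frame errors, as in Pilc's bound for joint source-channel coding \cite{pilc}. The quantity (\ref{eq:single}) is the conditional information variance familiar from \cite{ppv,aw}.

\section{Memoryless States with General Distortion}

This section assumes (A) and drops the separation hypothesis. By \cite[Theorem 1]{zvm08},
\[
C(D)=\max\{I(X;Y):\E d^*(X)\le D\}.
\]
At the other extreme, a standard argument, recalled below, gives
\begin{equation}\label{eq:zero}
C_0(D)=\max\{I(X;Y|U):\E d(S,h(U,Y))\le D\}.
\end{equation}
The maximum is over functions $h$ and pairs $(U,X)$ independent of $S$, with $Y$ drawn from $P(\cdot|X,S)$. By Carath\'eodory's theorem, three values of $U$ suffice. Both functions are concave and continuous on $[\Dm,\infty)$. Comparing them determines the behavior at every delay.

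\begin{thm}\label{thm:class}
Assume (A) and $D\ge\Dm$. If $C_0(D)=C(D)$, then $C_\Delta(D)=C(D)$ for all $\Delta$. Otherwise, for finite $\Delta$,
\[
C(D)-C_\Delta(D)=
\begin{cases}
C(D)-C_0(D),&D=\Dm,\\
\Theta\big(\sqrt{\log\Delta/\Delta}\big),&\Dm<D\le\Dc,\\
\Theta\big(1/\sqrt\Delta\big),&D>\Dc.
\end{cases}
\]
In particular, a finite delay attains $C(D)$ only if zero delay does.
\end{thm}

We use two more lemmas.

\begin{lem}\label{lem:outer}
Consider a length-$m$ scheme with a variable $\Omega$ known to both terminals and an independent variable $\Xi$ known to the transmitter. If it has a delay-$\Delta$ estimator of average distortion at most $D$, then $C_\Delta(D)\ge I(\Xi;Y^m|\Omega)/m$. The same holds when both the scheme and the codes may use output feedback.
\end{lem}

{\it Proof}: Fix $\Omega$. The input words, or the feedback strategies, form the finite input alphabet of a memoryless channel with output $Y^m$. Give each letter the cost equal to the expected distortion of the given estimator. Apply the coding theorem with an input cost \cite{gallager}, and run the estimator on each block separately. Then time-share over values of $\Omega$. {\bf Q.E.D.}

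With $m=1$, this proves achievability in (\ref{eq:zero}). The converse follows from $I(M;Y^n)=\sum_iI(X_i;Y_i|Y^{i-1})$ with $U=(i,Y^{i-1})$. It remains valid with feedback.

Given $(X_i,Y_i)$, the state $S_i$ is independent of $(M,Y^n)$, again with or without feedback. Hence
\begin{equation}\label{eq:regret}
\E d(S_i,\hat S_i)=\E d^*(X_i)+\E\varrho(X_i,Y_i,\hat S_i),
\end{equation}
where the regret $\varrho(x,y,\hat s)=\E[d(S,\hat s)|x,y]-\min_{s'}\E[d(S,s')|x,y]$ lies in $[0,T]$.

\begin{lem}\label{lem:finite}
If $R$ is achievable at level $D$ with finite delay $\Delta$, there is $0\le\rho\le\min(T,D-\Dm)$ such that, for all $t\in[0,1]$,
\begin{equation}\label{eq:finite}
R\le(1-t)\,C(D-\rho)+t\,C_0\Big(D+\sqrt{T\rho\,(e^{\Delta t^2/w}-1)}\Big).
\end{equation}
\end{lem}

{\it Proof}: Let $\rho_i$ be the expected regret at time $i$, and pass to a subsequence on which its average tends to $\rho$. Send the codeword also through an independent channel $W'=(1-t)W+t/|\mathcal Y|$, with outputs $Y_i'$. Put
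\[
U_i=(Y^{i-1},Y'_{i+1},\ldots,Y'_{i+\Delta}),\qquad J_i=I(M;Y^i,Y'_{i+1},\ldots,Y'_{i+\Delta}),
\]
omitting indices above $n$. The chain rule gives
\begin{align*}
I(M;U_i)+I(X_i;Y_i|U_i)&=J_i,\\
I(M;U_i)+I(X_i;Y_i'|U_i)&\le J_{i-1}+I(X_{i+\Delta};Y'_{i+\Delta}).
\end{align*}
Subtract and sum over $i$. Since $J_0\le\sum_{i\le\Delta}I(X_i;Y_i')$,
\begin{align*}
I(M;Y^n)&\le\sum_i\big[I(U_i;Y_i')+I(X_i;Y_i|U_i)\big]\\
&\le\sum_i\big[(1-t)I(X_i;Y_i)+tI(X_i;Y_i|U_i)\big].
\end{align*}
The second step uses $I(U_i;Y_i')\le(1-t)I(U_i;Y_i)$, which is convexity in the channel. By (\ref{eq:regret}), the limiting average of $I(X_i;Y_i)$ is at most $C(D-\rho)$.

Now apply $h_i$ to $(U_i,Y_i)$. Its expected regret becomes $\E[\varrho\Lambda]$, where $\Lambda$ is the product of the ratios $W'/W$ over the window. We have $\E\Lambda=1$ and $\E\Lambda^2\le(1+t^2/w)^\Delta$. The increase in regret is thus
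\[
\E[\varrho(\Lambda-1)]\le\sqrt{T\rho_i(e^{\Delta t^2/w}-1)}.
\]
Average over $i$, apply (\ref{eq:zero}) with $U=(i,U_i)$, and use Fano's inequality. {\bf Q.E.D.}

{\it Proof of Theorem \ref{thm:class}}: The first assertion follows from $C_0\le C_\Delta\le C$. Assume $C_0(D)<C(D)$. If $D=\Dm$, then $\rho=0$, and $t=1$ in (\ref{eq:finite}) gives $C_\Delta(D)=C_0(D)$.

Let $\Dm<D\le\Dc$. We first show that
\begin{equation}\label{eq:quad}
C(D)-C(D-\rho)\ge c\rho^2.
\end{equation}
By concavity it suffices to treat $D=\Dc$. Let $C^*$ be the unconstrained capacity and $Q^*$ its output law. Then
\[
C^*-I(X;Y)=\KL(P_XW\|Q^*)+\sum_xP_X(x)\big[C^*-\KL(W(\cdot|x)\|Q^*)\big],
\]
and every bracket is nonnegative. The capacity-achieving inputs form the polytope on which $P_XW=Q^*$ and the sum vanishes. By Hoffman's bound \cite{hoffman}, the distance to a polytope is at most a constant times the violation of its defining linear constraints. With Pinsker's inequality, $C^*-I(X;Y)$ is thus at least $c$ times the squared distance of $P_X$ from this polytope. An input of cost at most $\Dc-\rho$ is at $\ell_1$-distance at least $\rho/T$, which proves (\ref{eq:quad}).

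The loss is $O(\epsilon_\Delta)$ by Lemma \ref{lem:ach}. For $R\ge C_\Delta(D)-1/\Delta$, the case $t=0$ of (\ref{eq:finite}) and (\ref{eq:quad}) give $\rho\le\Delta^{-1/5}$ for large $\Delta$. Choosing $t^2=w\log\Delta/(10\Delta)$ then gives
$R\le C(D)-t\,(C(D)-C_0(D)-o(1))$, as required.

Finally, let $D>\Dc$. Taking $t=a/\sqrt\Delta$ in (\ref{eq:finite}), with $a$ small and fixed, shows that the loss is at least $c/\sqrt\Delta$.

For achievability, let $\Omega$ be a random codebook of $K=\lceil e^{\Delta C^*-a'\sqrt\Delta}\rceil$ words of length $\Delta$. Draw its letters independently from a capacity-achieving input of cost $\Dc$, and let $\Xi$ be a uniform index. For a large fixed $a'$, threshold decoding errs with probability below $(D-\Dc)/T$, by Chebyshev's inequality. Estimating from the decoded word therefore meets the level $D$. Jensen's inequality over the other codewords gives
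\[
H(\Xi|Y^\Delta,\Omega)\le\E\log(1+Ke^{-\imath_\Delta})\le\log2+\E(\log K-\imath_\Delta)^+=O(\sqrt\Delta).
\]
Lemma \ref{lem:outer} yields $C_\Delta(D)\ge C^*-O(1/\sqrt\Delta)$. {\bf Q.E.D.}

\section{Illustrative Examples}

\subsection{An Additive Channel}

Let $Y=X\oplus S$, with i.i.d.\ Bernoulli$(r)$ states, $0<r<1/2$, and Hamming distortion. Here $d^*\equiv0$, and $C(D)=\log2-H_2(r)$ for all $D\ge0$, where $H_2$ is the binary entropy. Without a deadline there is no tradeoff \cite{zvm08}.

At zero delay, full rate requires uniform inputs given $U$, and the distortion is then $r$. Zero distortion requires $X$ to be determined by $U$. By Theorem \ref{thm:class}, $C_\Delta(0)=0$ for every finite $\Delta$. The loss is $\Theta(1/\sqrt\Delta)$ for $0<D<r$, and it is zero for $D\ge r$.

\subsection{A Noisy Multiplicative Channel}

Let $Y=SX\oplus Z$, where all variables are binary and the noise is i.i.d.\ Bernoulli$(q)$ with $0<q<1/2$. Let the state be any Markov chain with positive transitions, and use squared error with $\hat{\mathcal S}=[0,1]$.

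For every $b\in\mathcal B$, the optimal rule is constant when $x=0$ and nonconstant when $x=1$. The model is therefore separating. Only the all-one input attains $\Dm$, and it carries no information, so $\Dm<\Dc$. Theorem \ref{thm:main} applies throughout $(\Dm,\Dc)$, however persistent the state.

For i.i.d.\ Bernoulli$(r)$ states the constant is explicit. Put $\nu=q(1-r)+(1-q)r$. Then
\[
d^*(0)=r(1-r),\qquad d^*(1)=\frac{r(1-r)q(1-q)}{\nu(1-\nu)},\qquad p=P^*(1)=\frac{d^*(0)-D}{d^*(0)-d^*(1)}.
\]
With $\pi=(1-p)q+p\nu$, formula (\ref{eq:single}) reads
\[
\sigma(D)^2=(1-p)q(1-q)\log^2\frac{q(1-\pi)}{(1-q)\pi}+p\nu(1-\nu)\log^2\frac{\nu(1-\pi)}{(1-\nu)\pi}.
\]

\subsection{Parallel Channels}

Place the i.i.d.\ channel just described in parallel with an independent, stateless binary symmetric channel of crossover probability in $(0,1/2)$. This strictly increases (\ref{eq:single}). It does not increase the loss, since the second channel can carry an arbitrarily long code. The separation hypothesis thus cannot be removed from Theorem \ref{thm:main}.

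\section{Further Issues}

\subsection{Output Feedback}

Let $C_\Delta^{\mathrm{fb}}(D)$ be the capacity-distortion function when $X_i$ may depend on $(M,Y^{i-1})$. Under (A), feedback does not change $C_0$, as noted above. Nor does it change $C$, by (\ref{eq:regret}) and $I(M;Y^n)\le\sum_iI(X_i;Y_i)$. Between these extremes it changes the order of the loss. Sahai \cite{sahai} found a related effect for the error exponent of streamed bits.

\begin{thm}\label{thm:fb}
Assume (A), $D>\Dm$, and $C_0(D)<C(D)$. If $D\le\Dc$, then $C(D)-C_\Delta^{\mathrm{fb}}(D)=e^{-\Theta(\Delta)}$. If $D>\Dc$, then $C_\Delta^{\mathrm{fb}}(D)=C(D)$ for all large $\Delta$.
\end{thm}

{\it Proof}: For the converse, let $D\le\Dc$ and let $\rho$ be a limit of the average regret, so that $R\le C(D-\rho)$. Replace the future outputs in $h_i$ by a fixed word. That word has conditional probability at least $w^\Delta$, so the resulting zero-delay estimator has regret at most $w^{-\Delta}\rho$. Thus $R\le C_0(D+w^{-\Delta}\rho)$. For $R$ near $C(D)$ this forces $\rho\ge cw^\Delta$, and (\ref{eq:quad}) gives a loss of at least $cw^{2\Delta}$.

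For achievability we use posterior matching \cite{sf} with the random cyclic shifts of Li and El Gamal \cite{le}. We need to show that it reveals its \emph{inputs} exponentially fast while running at exactly the full information rate.

Let $P_X$ attain $C(\min(D,\Dc))>0$, let $Q=P_XW$, and discard unused inputs. Order the inputs so that, for some $y_0$, the column $W(y_0|\cdot)$ is monotone and nonconstant. Divide the circle $\mathbb R/\mathbb Z$, in this order, into cells of lengths $P_X(x)$. Let $G_y$ be the circle homeomorphism that fixes $0$ and has slope $W(y|x)/Q(y)$ on cell $x$. Take independent uniform points $\Xi_1,\Omega_1,\Omega_2,\ldots$, where the $\Omega_i$ are known to both terminals. Send as $X_i$ the cell containing $\Xi_i$, and set
\[
\Xi_{i+1}=G_{Y_i}(\Xi_i)+\Omega_i.
\]
By Bayes' rule and induction, the pairs $(Y_i,\Omega_i)$ are i.i.d.\ with independent components and $Y_i\sim Q$. Moreover, $\Xi_{i+1}$ is uniform and independent of $(Y^i,\Omega^i)$. Hence $I(\Xi_1;Y^m|\Omega^m)=mC(D)$.

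To guess $X_i$, the receiver draws a fresh uniform point in place of $\Xi_{i+\Delta+1}$. It applies the maps $\xi\mapsto G_{Y_j}^{-1}(\xi-\Omega_j)$ for $j=i+\Delta,\ldots,i$, and reports the cell of the result. The same maps carry $\Xi_{i+\Delta+1}$ to $\Xi_i$. They are i.i.d.\ and independent of both starting points.

Each map changes the length $z$ of the oriented arc between the two points to
\[
z'=\int_\alpha^{\alpha+z}(G_Y^{-1})'(v)\,dv,
\]
with $\alpha$ uniform and independent of $Y$. Thus $\E z'=z$. For $0<z<1$, the length $z'$ is not constant. Otherwise $(G_{y_0}^{-1})'$ would be invariant under rotation by $z$, whereas its maximum is attained on a single proper arc.

We use the potential $f(z)=\sqrt{z(1-z)}$, familiar from the analysis of polar codes. By strict concavity, the continuous ratio $\E f(z')/f(z)$ is below one on $(0,1)$. At both endpoints it tends to $\sum_{x,y}P_X(x)\sqrt{W(y|x)Q(y)}<1$. Its supremum $\beta$ is therefore below one. After $\Delta$ maps, the shorter arc between the points has expected length at most $\beta^\Delta$. Because the last shift is uniform, the final points lie in different cells with probability at most $|\mathcal X|\beta^\Delta$.

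Estimate $S_i$ as if the guess were correct, and take $m$ so large that the last $\Delta$ positions add at most $\beta^\Delta$ to the distortion. Include the receiver's random points in $\Omega$. Lemma \ref{lem:outer} gives rate $C(D)$ at distortion $\min(D,\Dc)+O(\beta^\Delta)$. This suffices when $D>\Dc$. Otherwise, send a letter of cost $\Dm$ for a fraction $O(\beta^\Delta)$ of the time. {\bf Q.E.D.}

\subsection{Cases Not Covered}

Under (B), the constant $\sigma(D)$ is the limit (\ref{eq:sigma}) and is not given in closed form. Theorem \ref{thm:class} gives orders but not constants when the model is not separating or when $D\ge\Dc$. Theorem \ref{thm:fb} does not identify the exponent or cover Markov states. All three theorems use finite alphabets and positivity.

\section{Conclusions}

We have quantified what it costs to have timely state estimates in joint communication and channel estimation over positive finite-alphabet channels. For separating models with memoryless or Markov states, and at interior distortion levels, a deadline $\Delta$ costs asymptotically $\sigma(D)\sqrt{\log\Delta/\Delta}$ nats per channel use. For memoryless states, two single-letter functions determine the order of the loss at every level. Where that order is $\sqrt{\log\Delta/\Delta}$, feedback lowers the delay needed for a loss $\varepsilon$ from order $\varepsilon^{-2}\log(1/\varepsilon)$ to order $\log(1/\varepsilon)$. Gaussian fading and multiple-access channels are natural next cases.

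\end{document}
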